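\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\price}{price}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Tightness thresholds for the seeded graph matching linear program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the linear program that matches two correlated graphs by minimizing $\|AD-DB\|_1$ over bistochastic matrices that agree with a set of seeds. Fraiman and Nisenzon showed that in the correlated stochastic block model it recovers the true matching down to the information-theoretic threshold, provided that the $n^{1-\alpha}$ unrevealed vertices are fixed before the graphs are drawn. We ask whether it matters which vertices are unrevealed.

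The answer changes at edge retention $s=1-1/\sqrt2$. Let the parent graph have mean degree $\lambda\log n$. If $s>1-1/\sqrt2$ and $\lambda s^2>1$, the true matching is the unique optimum simultaneously for all unrevealed sets of size up to $\eps n$. If $s<1-1/\sqrt2$, then for every $\lambda$ some set of polylogarithmic size forces every optimum to put zero weight on several true pairs, so projection onto permutations cannot single out the true matching. For polynomial degrees the threshold is a term of an explicit sequence $0,(3-\sqrt7)/2,\dots$ that increases to $1-1/\sqrt2$.

For seeds fixed in advance, we show that the critical seed fraction is $(1-s)/(1+s)$. Giving more weight to the seed edges makes this fraction arbitrarily small, but does not move the threshold $1-1/\sqrt2$.
\end{abstract}

\maketitle

\section{Introduction}

In graph matching one observes two noisy copies of a network, one of them with its vertex names hidden, and tries to restore the names. The standard random model draws a parent graph of mean degree $\lambda\log n$ and lets each of two graphs $A$ and $B$ keep every parent edge with probability $s$.

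The threshold for exact recovery is $\lambda s^2=1$; see Cullina and Kiyavash~\cite{CK} for Erd\H{o}s--R\'enyi parents and R\'acz and Sridhar~\cite{RS} for block models. Seeds, that is, vertices whose partners are revealed, make the problem easier. Mossel and Xu~\cite{MX} reach the threshold in polynomial time in sparse Erd\H{o}s--R\'enyi graphs with $n^{\eps}$ seeds. Fraiman and Nisenzon~\cite{FN} show for block models that the threshold drops to $\lambda s^2=1-\alpha$ when only $n^{1-\alpha}$ vertices are unrevealed.

\subsection{Relaxations and seeds}

One algorithm in~\cite{FN} solves the $\ell_1$ linear program of Almohamad and Duffuaa~\cite{AD} with the seed rows fixed, and then projects onto permutations. The analysis there concludes that the relaxation is \emph{tight}: the true permutation is its only optimum.

Quadratic relaxations behave differently. Lyzinski et al.~\cite{Relax} proved that the Frobenius relaxation is not tight for dense noisy graphs. Aflalo, Bronstein and Kimmel~\cite{ABK} proved recovery under spectral conditions and polynomially small noise, and introduced seeds through a weighted penalty. Fan et al.~\cite{FMWX} round a regularized relaxation at inverse polylogarithmic noise. For Gaussian matrices, the Birkhoff optimum moves away from the truth at noise $n^{-1/2+o(1)}$~\cite{VWM,MVVW}.

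In~\cite{FN} the unrevealed set is small and independent of the graphs. It therefore spans few edges, and the program is close to a linear assignment problem. But seeds often come from an earlier matching stage, or are missing from a whole region of the network. Guarantees that hold uniformly over the seeds are known for combinatorial and iterative methods; see \cite[Lemma~18]{DMWX} and~\cite{ABT}. We know of no corresponding threshold for a convex relaxation. There is reason for caution: Lyzinski, Fishkind and Priebe~\cite{LFP} saw in simulations that the edges among unrevealed vertices can make Frank--Wolfe matching worse.

\subsection{Our contribution}

We determine when the linear program is tight for \emph{every} small unrevealed set. Away from the boundary cases, this happens exactly when
\[
\lambda s^2>1\qquad\text{and}\qquad s>s_*:=1-1/\sqrt2\approx0.293 .
\]
Under these conditions all sets of size at most $\eps n$ are allowed (Theorem~\ref{th:up}). For $s<s_*$, hiding one ball of constant radius destroys tightness, however large $\lambda$ is. We also give a set of polylogarithmic size on which the projection step cannot single out the truth, although simply counting shared seed neighbors succeeds (Theorem~\ref{th:low}).

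For mean degree of order $n^{\xi}$ and sets of size $n^{1-\alpha}$, the threshold is an algebraic number $s_r<s_*$ that depends only on $r=\lfloor(1-\alpha)/\xi\rfloor$, provided this ratio is not an integer (Theorems~\ref{th:lowpoly} and~\ref{th:uppoly}).

We also find how many seeds are needed when they are fixed in advance and $\lambda s^2>1$. Above the seed fraction $(1-s)/(1+s)$ the program is tight. Below it, every optimum puts total weight $o(n)$ on the true unrevealed pairs. Weighting the seed terms by $w\ge1$ changes the critical fraction to $(1-s)/(1-s+2ws)$ (Theorems~\ref{th:lowfixed} and~\ref{th:upfixed}). So any positive fraction of seeds lets one linear program reach $\lambda s^2>1$ without rounding. The constant $s_*$ does not depend on $w$.

The two kinds of threshold correspond to the strong and weak thresholds of sparse recovery~\cite{DT}. Two of our tools have precedents in coding theory. Feldman et al.~\cite{FMSSW} built dual certificates from expansion and Hall's theorem, and the canonical completion of Koetter and Vontobel~\cite{KV} is a fractional solution that decays geometrically along a tree. Our constants come from a matrix that intertwines the two graphs on a tree by reversing depth, together with a dual solution of the same value.

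\section{Setup and Notation}

\begin{definition}[Correlated SBM]
Fix $a,b>0$ and $s\in(0,1)$, and split $[n]$ into two communities of size $n/2$. The parent graph contains each pair independently, with probability $a\ell_n/n$ inside a community and $b\ell_n/n$ across. Each of $A$ and $B$ keeps each parent edge independently with probability $s$. Then $B$ is relabeled by a hidden permutation $\pi^*$. The \textbf{logarithmic regime} is $\ell_n=\log n$, as in~\cite{FN}. The \textbf{polynomial regime} is $\ell_n=n^\xi$ for a fixed $\xi\in(0,1)$.
\end{definition}

The case $a=b$ is the correlated Erd\H{o}s--R\'enyi model. Put
\[
\lambda=(a+b)/2,\qquad d=\lambda s\ell_n,\qquad \mu=sd .
\]
The permutation is revealed on $\R=[n]\setminus\U$. In general $\U$ may depend on the graphs. By \textbf{fixed seeds of density $\delta$} we mean a deterministic $\R$, with equally many vertices in both communities, such that $|\R|/n\to\delta\in[0,1)$.

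In the analysis we take $\pi^*$ to be the identity. Let $H$ be the union of $A$ and $B$. Neighbors and balls refer to $H$ unless another graph is named. Each edge of $H$ is \emph{$A$-only}, \emph{$B$-only} or \emph{common}. Let $x_v,y_v,c_v$ count the edges of these three kinds at $v$, and let $x_v^\U,y_v^\U,c_v^\U$ count those that lead into $\U$.

\begin{definition}[Typical vertices]
Given $\eta>0$, a vertex $v$ is \textbf{typical} if $x_v,y_v,c_v$ are within $\eta d$ of $(1-s)d,(1-s)d,sd$ respectively. For fixed seeds we also require $x^\U_v,y^\U_v,c^\U_v$ to be within $\eta d$ of $1-\delta$ times these values.
\end{definition}

Constants hidden in $O(\eta)$, $O(\eta d)$ and similar terms do not depend on $\eta$; those in $O(1)$ may. We write ``whp'' for ``with probability $1-o(1)$''.

\begin{definition}[Thresholds]
For an integer $r\ge0$ and $\gamma\in(1,2]$, let
\[
S_r(\gamma)=\sum_{t=0}^{r-1}\gamma^t,\qquad \beta_r(\gamma)=\frac{S_r(\gamma)}{S_{r+1}(\gamma)} .
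\]
Let $s_r$ be the solution in $[0,1)$ of $2s=\beta_r(2-s)$.
\end{definition}

We have $s_0=0$. For $r\ge1$, the identity $S_{r+1}=1+\gamma S_r$ turns the equation into
\[
2s\bigl(2-s+1/S_r(2-s)\bigr)=1 .
\]
The left side increases with $s$. So $s_r$ is well defined, and $s>s_r$ if and only if $2s>\beta_r(2-s)$. Also $\beta_r(\gamma)$ increases to $1/\gamma$, so $s_r$ increases to the root $s_*$ of $2s(2-s)=1$. For example, $s_1=(3-\sqrt7)/2\approx0.177$ and $s_2\approx0.235$.

\section{Description of the Algorithms}

A matrix $D$ is \emph{feasible} if it is bistochastic and $D_{vv}=1$ for all $v\in\R$. Fix $w\ge1$. Let $W_{kl}=1$ if $k,l\in\U$, and $W_{kl}=w$ otherwise. The algorithm has two steps.
\begin{enumerate}
\item \textbf{Relaxation.} Solve the linear program $\LP_w(\U)$, which minimizes
\[
f_w(D)=\sum_{k,l}W_{kl}\,|(AD-DB)_{kl}|
\]
over feasible $D$.
\item \textbf{Projection.} Given an optimum $D$, return a permutation $\pi$ that agrees with the seeds and maximizes $\sum_v D_{v,\pi(v)}$.
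\end{enumerate}
For $w=1$ this is Algorithm~3 of~\cite{FN}. We call $\LP_w(\U)$ \textbf{tight} if $I$ is its only optimum.

For comparison, the \emph{overlap rule} (Algorithms~1 and~2 of~\cite{FN}) gives the pair $(i,j)\in\U\times\U$ the score $\sum_{k\in\R}A_{ik}B_{kj}$ and matches by these scores, optimally or greedily.

\section{Proofs of the Main Results}

Theorems~\ref{th:low}--\ref{th:lowfixed} give the lower bounds, and Theorems~\ref{th:up}--\ref{th:upfixed} match them. We start with three lemmas that both sides use.

\begin{lemma}\label{lem:graph}
Fix $\eta>0$. There are $\kappa,\eps_0>0$ such that the following hold whp.
\begin{enumerate}[label=(\roman*)]
\item All degrees are at most $\kappa d$. Two distinct vertices share at most $\eta d$ neighbors.
\item In the polynomial regime all vertices are typical. In the logarithmic regime $o(n)$ vertices are atypical, and every vertex $j$ has $O(1)$ neighbors that are atypical or adjacent to an atypical vertex other than $j$.
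\item In the logarithmic regime, for fixed $N$ and $r$, the balls of radius $r$ around $1,\dots,N$ are disjoint, induce trees, and contain only typical vertices.
\item For every $X$ with $|X|\le\eps_0n/d$ there are disjoint sets $M_i\subseteq N_H(i)$, $i\in X$, with $|N_H(i)\setminus M_i|\le\eta d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa$ so large that all edge probabilities are at most $\kappa d/n$ and a Chernoff bound gives the degree claim. The number of neighbors shared by two vertices is dominated by a binomial variable of mean $o(d)$. It exceeds $\eta d$ with probability $o(1)^{\eta d}=o(n^{-2})$. This proves (i). A Chernoff bound also gives (ii) in the polynomial regime.

In the logarithmic regime, let $T$ be a vertex set of bounded size. If $v\in T$ is atypical, then one of its counts, restricted to edges leaving $T$, is off by more than $\eta d/2$. Each of these last events has probability at most $n^{-\sigma}$ for some $\sigma=\sigma(\eta)>0$. They are independent of each other and of the edges inside $T$. Hence whp $o(n)$ vertices are atypical. Moreover, the expected number of subtrees of $H$ with at most $2t+1$ vertices, $t$ of them atypical, is at most $n^{1-\sigma t+o(1)}$. For a fixed $t>1/\sigma$, whp no vertex therefore has $t$ atypical vertices within distance two. The expected number of copies of $K_{2,3}$ is $O(d^6/n)$, so whp there are none. Together these facts give (ii).

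For (iii), count paths of bounded length that start in $\{1,\dots,N\}$. The expected number that reach an atypical vertex is at most $d^{O(1)}n^{-\sigma}$. The expected number that reach another of these $N$ vertices, or a cycle of bounded length, is at most $d^{O(1)}/n$.

For (iv), fix $X$ of size $t\le\eps_0n/d$ and expose the pairs meeting $X$ one at a time. Call a pair \emph{repeated} if it lies inside $X$, or if its endpoint outside $X$ already has an exposed edge to $X$. If $Y$ repeated pairs are edges, then $|N_H(X)|\ge\sum_{i\in X}\deg i-2Y$. Under (i) at most $2\kappa dt^2$ pairs are repeated. So the probability that (i) holds and $Y\ge\eta dt/4$ is at most
\[
\bigl(8e\kappa^2dt/(\eta n)\bigr)^{\eta dt/4}\le n^{-2t},
\]
if $\eps_0$ is small, since $d=\Omega(\log n)$. By a union bound, whp $|N_H(X)|\ge\sum_{i\in X}(\deg i-\eta d/2)$ for all such $X$. Apply Hall's theorem with $(\deg i-\lfloor\eta d\rfloor)_+$ copies of each $i\in X$.
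\end{proof}

Let $q\in[0,1]^n$ be supported on $\U$, and let $Z\ge0$ have row sums $q$ and column sums $q$. Then $D=I-\diag(q)+Z$ is feasible. Every feasible $D$ has a \emph{canonical} representation of this kind, in which $q_v=1-D_{vv}$ and $Z$ has zero diagonal. Put $\Phi(D)=\frac12(f_w(I)-f_w(D))$, and define the gain and the loss
\[
\Gamma(Z)=\sum_{k,l\in\U}\min\{(AZ)_{kl},(ZB)_{kl}\},\qquad
\Lambda(q)=2\sum_{\{k,l\}\text{ common}}W_{kl}\max\{q_k,q_l\}.
\]
Tightness means that $\Phi(D)<0$ for all feasible $D\ne I$.

\begin{lemma}\label{lem:obj}
For every representation of a feasible $D$,
\[
\Gamma(Z)-\Lambda(q)\le\Phi(D)\le\Gamma(Z)-\Lambda(q)+2w\langle Z,AB\rangle .
\]
\end{lemma}

\begin{proof}
The weighted sums of the entries of $AD$ and $DB$ do not depend on $D$, because $D$ and $D^\top$ fix $\one_\U$ and $\one_\R$. Since $|u-v|=u+v-2\min\{u,v\}$,
\[
\Phi(D)=\sum_{k,l}W_{kl}\bigl(\min\{(AD)_{kl},(DB)_{kl}\}-A_{kl}B_{kl}\bigr).
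\]
Write $(AD)_{kl}=u+u'$ and $(DB)_{kl}=v+v'$, where
\[
u=A_{kl}(1-q_l),\quad v=B_{kl}(1-q_k),\quad u'=(AZ)_{kl},\quad v'=(ZB)_{kl}.
\]
For each of the four values of $(A_{kl},B_{kl})$,
\[
0\le\min\{u+u',v+v'\}-\min\{u,v\}-\min\{u',v'\}\le B_{kl}u'+A_{kl}v' .
\]
The terms $\min\{u,v\}-A_{kl}B_{kl}$ contribute $-\Lambda(q)$. The terms $\min\{u',v'\}$ vanish outside $\U\times\U$ and contribute $\Gamma(Z)$. Finally, $\langle B,AZ\rangle=\langle A,ZB\rangle=\langle Z,AB\rangle$.
\end{proof}

For the canonical representation, Lemma~\ref{lem:graph}(i) now gives
\begin{equation}\label{eq:upper}
\Phi(D)\le\Gamma(Z)-\Lambda(q)+2w\eta d\sum_vq_v .
\end{equation}

To bound the gain, we replace each minimum by a weighted average. For each $i\in\U$ choose $K_i\subseteq N_A(i)\cap\U$ and $L_i\subseteq N_B(i)\cap\U$, each omitting at most $m$ vertices. Let $K=\bigcup_iK_i$ and $L=\bigcup_iL_i$. Choose weights $\omega_{kl}\in[0,1]$ on $K\times L$, and put $\omega_{kl}=\one\{k\in K\}$ on the rest of $\U\times\U$. For $i,j\in\U$ define
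\[
F_{ij}=\sum_{k\in K_i}(1-\omega_{kj}),\qquad G_{ij}=\sum_{l\in L_j}\omega_{il}.
\]
Note that $F_{ij}=0$ for $j\notin L$ and $G_{ij}=0$ for $i\notin K$. Let $E_{ij}\in[0,2m]$ be the total of the same two sums taken over the omitted vertices.

\begin{lemma}\label{lem:price}
We have $\Gamma(Z)\le\langle Z,F+G+E\rangle$, with equality if $AZ=ZB$ on $\U\times\U$. In particular, suppose that numbers $P_v,Q_v,P'_v,Q'_v$, called prices, satisfy
\begin{equation}\label{eq:price}
G_{ij}\le P_i+P'_j,\qquad F_{ij}\le Q_j+Q'_i\qquad(i,j\in\U).
\end{equation}
Then $\Gamma(Z)\le\sum_vq_v(\price(v)+2m)$, where $\price(v)=P_v+Q_v+P'_v+Q'_v$.
\end{lemma}

\begin{proof}
Bound each minimum by $(1-\omega_{kl})(AZ)_{kl}+\omega_{kl}(ZB)_{kl}$ and collect the coefficient of $Z_{ij}$. For the last claim, use the row and column sums of $Z$.
\end{proof}

We will often have a rooted forest in $H$ with vertex set $\U$. In that case $K_i$ and $L_i$ are the children of $i$ that are joined to it in $A$ and in $B$ respectively. A child is $A$-only, $B$-only or common according to the edge to its parent. To \emph{split} an amount $e$ at a child $v$ means to set $(P_v,Q_v)$ equal to $(e,0)$, $(0,e)$ or $(e/2,e/2)$ in these three cases. Roots have $P_v=Q_v=0$.

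\begin{definition}[Standard prices]\label{def:standard}
Let $\gamma\in[1.7,2]$. Suppose the forest has heights $h:\U\to\{0,\dots,r\}$ that strictly decrease from parent to child. Put
\[
p_t=\frac{S_t}{S_{r+1}}\quad(0\le t\le r),\qquad e_t=\beta_r-p_{t-1}=\frac{1-p_t}{\gamma}\quad(1\le t\le r).
\]
Set $P'_v=Q'_v=p_{h(v)}/2$, and split $e_t$ at each child of a vertex of height $t$. The standard weights are $\omega_{kl}=\frac12+P_k-Q_l$.
\end{definition}

We record three properties. First, $\price(v)\le\beta_r$ for all $v$, because $p_t$ is increasing and $p_r=\beta_r$. Second, $P_k$ and $Q_l$ lie in $[(1-\beta_r)/(2\gamma),\beta_r]$ for $k\in K$ and $l\in L$. As $\beta_r<1/\gamma$, they exceed $0.1$ and differ by at most $(\gamma+1)/(2\gamma^2)<0.47$. So the standard weights lie in $[0.03,0.97]$. Third, suppose that $j$ has height $t$, with $g$ children that are $B$-only and $z$ that are common, where $(2g+z)/(g+z)=\gamma$. Then for $i\in K$,
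\begin{equation}\label{eq:standard}
G_{ij}=(g+z)\bigl(\tfrac12+P_i-\tfrac12\gamma e_t\bigr)=(g+z)(P_i+P'_j).
\end{equation}
The symmetric identity holds for $F$.

\subsection{Lower Bound: Fractional Optima Below the Threshold}

\begin{definition}[Regular trees]
Let $r,g,z\ge1$. An \textbf{$(r,g,z)$-tree} is a rooted subtree of $H$ with all leaves at depth $r$, in which each internal vertex has $g$ children that are $A$-only, $g$ that are $B$-only and $z$ that are common. We put $\nu=g+z$ and $\gamma=(2g+z)/\nu$.

Write $|v|$ for the depth of $v$. Let $t_A(v)$ be the least depth reachable from $v$ along tree edges that lie in $A$, and define $t_B(v)$ likewise. A pair $(i,j)$ is \textbf{aligned} if
\[
|i|+|j|=r+t_A(i)=r+t_B(j).
\]
\end{definition}

The $A$-edges cut such a tree into complete $\nu$-ary trees, and so do the $B$-edges. The next lemma matches pieces of equal size upside down.

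\begin{lemma}\label{lem:tree}
Suppose $\U$ contains an $(r,g,z)$-tree $T$. There is a matrix $Z_T\ge0$, supported on the aligned pairs of $T$, with row and column sums $q_v=\nu^{-|v|}$ on $T$, such that $A_TZ_T=Z_TB_T$. Here $A_T$ and $B_T$ are the adjacency matrices of the tree edges in $A$ and in $B$. Moreover,
\[
\sum_{v\in T}q_v=S_{r+1}(\gamma),\qquad \Gamma(Z_T)\ge\nu S_r(\gamma).
\]
\end{lemma}

\begin{proof}
Let $n_0=1$ and $n_t=g(2g+z)^{t-1}$ for $t\ge1$. For $t\le u\le r$, exactly $n_t\nu^{u-t}$ vertices have depth $u$ and $t_A=t$. The same count holds for $t_B$. Give an aligned pair $(i,j)$ with $t_A(i)=t$ the entry $1/(n_t\nu^r)$. Row $i$ has $n_t\nu^{r-|i|}$ such entries, so its sum is $\nu^{-|i|}$. Columns are symmetric.

The function $t_A$ is constant along $A$-edges, and $t_B$ is constant along $B$-edges. So $(A_TZ_T)_{kl}$ and $(Z_TB_T)_{kl}$ vanish unless $t_A(k)=t_B(l)=t$ for some $t$. In that case both equal
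\[
\frac{\one\{|k|+|l|=r+t+1\}+\nu\,\one\{|k|+|l|=r+t-1\}}{n_t\nu^r}.
\]
Indeed, $t\le|k|,|l|\le r$. The first condition forces $|k|,|l|>t$, so $k$ is joined to its parent in $A$ and $l$ to its parent in $B$. The second forces $|k|,|l|<r$, so each has $\nu$ children of the required kind.

Depth $u$ has total mass $\gamma^u$, which gives the sum of the $q_v$. Finally, $\Gamma(Z_T)$ is at least the sum of the entries of $A_TZ_T$, which is at least $\nu\sum_{|v|<r}q_v$.
\end{proof}

For $w=1$ the loss is at most $\sum_v2c_vq_v$. Hence
\begin{equation}\label{eq:profit}
\max_{v\in T}\frac{2c_v}{\nu}<\beta_r(\gamma)\quad\Longrightarrow\quad\Gamma(Z_T)-\Lambda(q)>0 .
\end{equation}
This already rules out tightness. To control the projection we need to know the optima. When the margin in \eqref{eq:profit} is small and $r$ is odd, we can solve the program exactly.

\begin{lemma}\label{lem:exact}
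For each odd $r$ there are $\eps_1,\nu_0>0$ with the following property. Let $\U$ be a union of disjoint $(r,g,z)$-trees with $\nu\ge\nu_0$ and $\gamma\ge1.7$. Suppose that $H$ has no other edges inside $\U$, that no seed has two neighbors in $\U$, and that
\[
\beta_r(\gamma)-\eps_1\le2c_v/\nu<\beta_r(\gamma)\qquad(v\in\U).
\]
Then every optimum of $\LP_1(\U)$ has $D_{oo}=0$ at every root $o$.
\end{lemma}

\begin{proof}
We apply the definition of an aligned pair also to vertices in different trees. Let $\Lambda_v=2c_v-2$ if $v$ is a common child, and $\Lambda_v=2c_v$ otherwise. Bound each maximum in $\Lambda$ below by the value at the parent, or at the only unrevealed endpoint. This gives $\Lambda(q)\ge\sum_v\Lambda_vq_v$, with equality when $q$ is nonincreasing down each tree.

Only parents are omitted from $K_i$ and $L_i$, so $m=1$. We will find weights $\omega$ and numbers $u_v,u'_v$ such that $C=F+G+E$ satisfies
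\begin{enumerate}[label=(\alph*)]
\item $C_{ij}=u_i+u'_j$ for aligned pairs;
\item $C_{ij}\le u_i+u'_j-2$ for all other pairs;
\item $u_v+u'_v=\Lambda_v$ whenever $v$ is not a root.
\end{enumerate}

\emph{These conditions suffice.} For distinct $i,j\in\U$ we have $(AB)_{ij}\le1$. If equality holds, there is a path $i,k,j$ in one tree with its first edge in $A$ and its second in $B$. We claim that $(i,j)$ is then not aligned. Otherwise $t_A(k)=t_A(i)=t_B(j)=t_B(k)=:t$. If $t\ge1$, the edge above the ancestor of $k$ at depth $t$ lies in neither $A$ nor $B$, which is impossible. If $t=0$, then $|i|+|j|=r$ is odd, although $|i|$ and $|j|$ have the same parity.

Put $V_o=u_o+u'_o-\Lambda_o$ for each root $o$. By the claim and Lemmas~\ref{lem:obj} and~\ref{lem:price}, every feasible $D$ satisfies
\[
\Phi(D)\le\sum_oV_o(1-D_{oo}).
\]
For the tree $T$ with root $o$, the equality case of Lemma~\ref{lem:price} gives $\Gamma(Z_T)-\Lambda(q)=V_o$. So $V_o>0$ by \eqref{eq:profit}. In the same way, $Z=\sum_TZ_T$ gives a feasible matrix with $\Phi\ge\sum_oV_o$. Hence every optimum has $D_{oo}=0$ for all $o$.

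\emph{Creating slack at the pairs that are not aligned.} Give $v$ the height $r-|v|$, and denote the standard prices by $\bar P,\bar Q,\bar P',\bar Q'$. Define $\tau$ by $(r+1)\tau=\min\{0.01,2^{-r-2}\}$. Then $(r+1)\tau$ is a lower bound for $\bar P$ on $K$, for $\bar Q$ on $L$, and for $\bar P',\bar Q'$ on internal vertices. On $K\times L$ set
\begin{equation}\label{eq:tilt}
\begin{aligned}
\omega_{kl}=\tfrac12+\bar P_k-\bar Q_l&+\tau|k|\,\one\{|k|+|l|-1\ne r+t_B(l)\}\\
&-\tau|l|\,\one\{|k|+|l|-1\ne r+t_A(k)\}.
\end{aligned}
\end{equation}
These weights lie in $[0,1]$. Without the two corrections, \eqref{eq:standard} gives $F_{ij}=\nu(\bar Q_j+\bar Q'_i)$ if $i$ is internal and $j\in L$, and $F_{ij}=0$ otherwise. The symmetric statement holds for $G_{ij}$.

For all weights that enter $F_{ij}$ or $G_{ij}$, the first indicator in \eqref{eq:tilt} equals $\one\{|i|+|j|\ne r+t_B(j)\}$. Suppose it is $1$. The first correction raises $G_{ij}$ by at most $\nu\tau|i|$. If $i$ is internal and $j\in L$, it lowers $F_{ij}$ by $\nu\tau(|i|+1)$. Otherwise $F_{ij}=0$. In this case $i$ is internal or $j\in L$, since if neither held we would have $|i|=r$ and $|j|=t_B(j)$. So the amount $\nu(\bar Q_j+\bar Q'_i)\ge\nu\tau(r+1)$ is unused. In both cases the net slack is at least $\nu\tau$.

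The second correction acts in the same way with $F$ and $G$ exchanged, and the two effects add. Therefore, for pairs that are not aligned,
\begin{equation}\label{eq:slack}
C_{ij}\le\nu(\bar P_i+\bar Q'_i+\bar Q_j+\bar P'_j-\tau)+2 .
\end{equation}

\emph{Obtaining equality at the aligned pairs.} Call $(k,l)\in K\times L$ \emph{free} if both indicators in \eqref{eq:tilt} vanish. Free weights enter $F_{ij}$ and $G_{ij}$ only for aligned $(i,j)$. They enter $E_{ij}$ only for the other pairs. We may thus change them within $[0,1]$ without affecting \eqref{eq:slack} or the values of $E$ on aligned pairs.

Writing $v^-$ for the parent of $v$, we have
\[
E_{ij}=\one\{i\in K\}(1-\omega_{i^-j})+\one\{j\in L\}\,\omega_{ij^-}.
\]
The aligned pairs form rectangles with disjoint row sets and disjoint column sets, one for each value of $(|i|,t_A(i))$. Note that $v\in K$ means $|v|>t_A(v)$, and $v\in L$ means $|v|>t_B(v)$. So on each rectangle the membership of $i,i^-$ in $K$, the membership of $j,j^-$ in $L$, and the corrections in \eqref{eq:tilt} are all constant. There $E_{ij}$ is a constant plus a fixed selection of the terms $-\bar P_{i^-},\bar Q_j,\bar P_i,-\bar Q_{j^-}$. Hence $E_{ij}=\zeta_i+\zeta'_j$ on aligned pairs, for some $\zeta,\zeta'$ bounded by an absolute constant.

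Now define new prices from the leaves upward. At leaves put $P'_v=Q'_v=0$. At internal vertices put
\[
P'_v=\frac12-\frac1\nu\sum_{l\in L_v}Q_l,\qquad Q'_v=\frac12-\frac1\nu\sum_{k\in K_v}P_k .
\]
At each child $v$ split $\theta_v-P'_v-Q'_v$, where $\theta_v=(\Lambda_v-\zeta_v-\zeta'_v)/\nu$. If every $\theta_v$ were $\beta_r$, this recursion would return the standard prices. It has $r+1$ levels, each Lipschitz in the maximum norm with an absolute constant, and $|\theta_v-\beta_r|\le\eps_1+O(1/\nu)$. So for suitable $\eps_1$ and $\nu_0$ the new prices are within $\tau/8$ of the standard ones.

Reset each free weight to $\frac12+P_k-Q_l\in[0,1]$, and put
\[
u_i=\nu(P_i+Q'_i)+\zeta_i,\qquad u'_j=\nu(Q_j+P'_j)+\zeta'_j .
\]
Condition (c) holds by construction. For an aligned pair, $i$ is internal exactly when $j\in L$. If both hold, all weights in $F_{ij}$ are free, and $F_{ij}=\nu(Q_j+Q'_i)$. If neither holds, both sides of this identity are zero. Likewise $G_{ij}=\nu(P_i+P'_j)$, and (a) follows. For the other pairs, \eqref{eq:slack} gives $C_{ij}\le u_i+u'_j-\nu\tau/2+O(1)$. This proves (b) when $\nu_0$ is large.
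\end{proof}

\begin{theorem}\label{th:low}
Consider the logarithmic regime with any $a,b>0$ and $s<s_*$. There is $r=r(s)$ such that, for every fixed $N\ge2$, the following hold whp.
\begin{enumerate}[label=(\roman*)]
\item There is a set $\U$ of size $O((\log n)^r)$ for which every optimum of $\LP_1(\U)$ has at least $N$ zero diagonal entries. With ties broken uniformly, the projection returns $\pi^*$ with probability at most $1/N!$. The overlap rule returns $\pi^*$ on the same input.
\item For every $w\ge1$ and every $\U$ containing the ball of radius $r+1$ around vertex $1$, the identity is not an optimum of $\LP_w(\U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an odd $r$ with $s<s_r$, and then $\beta$ with
\[
\max\{2s,\ \beta_r(2-s)-\eps_1\}<\beta<\beta_r(2-s).
\]
Put $\phi=2s/\beta<1$, $g=\lfloor\phi(1-s)d\rfloor$ and $z=\lfloor\phi sd\rfloor$. Then $\gamma\to2-s>1.7$.

Apply Lemma~\ref{lem:graph}(iii) with radius $r+1$ and a small $\eta$. A typical vertex has $x_v,y_v>g$ and $c_v>z+1$. So each of the $N$ balls contains an $(r,g,z)$-tree rooted at its center. Let $\U$ be their union. The balls are disjoint and induce trees, so $\U$ spans no other edges and no seed has two neighbors in $\U$. Also $2c_v/\nu=\beta+O(\eta)$ on $\U$. Thus Lemma~\ref{lem:exact} applies.

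In the projection step, each of the $N!$ permutations that move only roots has weight at least that of the identity. This gives the bound $1/N!$. In the overlap rule, false pairs have score $0$, while $(v,v)$ has score at least $c_v-z-1>0$. This proves (i).

For (ii), use the tree rooted at $1$. Every edge that meets it lies inside $\U$ and has weight $1$. So \eqref{eq:profit} holds for every $w$, and Lemma~\ref{lem:obj} gives a feasible matrix with $\Phi>0$.
\end{proof}

\begin{theorem}\label{th:lowpoly}
Consider the polynomial regime. Let $\alpha\in(0,1)$ and $r\ge1$ satisfy $r\xi<1-\alpha$. If $s<s_r$, then whp there is a set $\U$ with $|\U|\le n^{1-\alpha}$ for which the identity is not an optimum of $\LP_1(\U)$.
\end{theorem}

\begin{proof}
Choose $\beta\in(2s,\beta_r(2-s))$ and define $g,z$ as in the previous proof. The ball $X$ of radius $r-1$ around vertex $1$ has size $O(d^{r-1})=o(n/d)$. Take the sets $M_i$ of Lemma~\ref{lem:graph}(iv) for this $X$, with a small $\eta$. Starting at $1$, choose the children of each $i$ in $M_i\setminus\{1\}$. All vertices are typical, so there are enough of each kind. No vertex is chosen twice, because the $M_i$ are disjoint. We obtain an $(r,g,z)$-tree with $O(d^r)=o(n^{1-\alpha})$ vertices. Let $\U$ be its vertex set. Since $2c_v/\nu=\beta+O(\eta)$, we conclude by \eqref{eq:profit} and Lemma~\ref{lem:obj}.
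\end{proof}

For fixed seeds of density $\delta$, the competing solution is the uniform matrix on $\U$. Put
\[
\Delta=(1-\delta)d,\qquad\Theta=(1-\delta+2w\delta)\mu,\qquad\delta_w=\frac{1-s}{1-s+2ws}.
\]
Then $\Theta-\Delta$ has the sign of $\delta-\delta_w$.

\begin{theorem}\label{th:lowfixed}
Consider the logarithmic regime with fixed seeds of density $\delta$, and fix $w\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta<\delta_w$, then whp every optimum of $\LP_w(\U)$ has $\sum_{v\in\U}D_{vv}=o(n)$.
\item If $\lambda s^2<1$, then whp $\LP_w(\U)$ is not tight, and neither is $\LP_w(\U')$ for some set $\U'$ of size two.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $q=\one_\U$ and $Z=\one_\U\one_\U^\top/|\U|$. For typical $k,l\in\U$, both $(AZ)_{kl}$ and $(ZB)_{kl}$ are at least $(\Delta-2\eta d)/|\U|$. Also
\[
\Lambda(q)=\sum_{v\in\U}\bigl(c_v^\U+2w(c_v-c_v^\U)\bigr).
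\]
By Lemma~\ref{lem:graph}, atypical vertices contribute $o(dn)$. So the maximum of $\Phi$ is at least $(\Delta-\Theta)|\U|-O(\eta dn)$.

For an arbitrary feasible $D$, replace each minimum in $\Gamma$ by an average, and do the same for each maximum in $\Lambda$ over an edge inside $\U$. Then \eqref{eq:upper} gives
\[
\Phi(D)\le(\Delta-\Theta)\sum_{v\in\U}(1-D_{vv})+O(\eta dn).
\]
Every optimum therefore has $\sum_{v\in\U}D_{vv}=O(\eta n)$, and $\eta$ is arbitrary.

(ii) This is the usual obstruction from isolated vertices~\cite{CK,FN}. A vertex has no common edge with probability $p=n^{-\lambda s^2+o(1)}$, and two given vertices both have none with probability $(1+o(1))p^2$. By Chebyshev's inequality, whp $\U$ contains two such vertices. Their transposition has $\Lambda=0$, so $\Phi\ge0$. It remains feasible when only these two vertices are unrevealed.
\end{proof}

\subsection{Upper Bound: Tightness Above the Threshold}

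We first show that every small set looks like a forest, up to a small fraction of the neighbors of each vertex.

\begin{lemma}\label{lem:forest}
For every $\eta>0$ there is $\eps>0$ such that the following holds whp. Every $\U$ with $|\U|\le\eps n$ carries a rooted forest in $H$ and integer heights $h\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item every child is typical and has smaller height than its parent;
\item every $v\in\U$ has at most $4\eta d$ neighbors in $\U$ that are not its children;
\item if $|\U|<(\eta d)^{r+1}$, then all heights are at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\eps=\eta\eps_0/2$. Let $\U_0=\U$, and let $\U_{t+1}$ consist of the vertices of $\U_t$ with at least $2\eta d$ neighbors in $\U_t$. Suppose $X\subseteq\U_{t+1}$ and $|X|\le\eps_0n/d$. The disjoint sets $M_i\cap\U_t$ from Lemma~\ref{lem:graph}(iv) each have at least $\eta d$ elements. Hence
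\[
|X|\le|\U_t|/(\eta d)\le\eps_0n/(2d).
\]
In particular $\U_{t+1}$ has no subset of size $\lfloor\eps_0n/d\rfloor$, so the same bound applies to $X=\U_{t+1}$.

Define $h(v)=\max\{t:v\in\U_t\}$. This gives (iii). Apply Lemma~\ref{lem:graph}(iv) to $\U_1$. Let the children of $i\in\U_1$ be the typical vertices of $M_i\cap\U$ of smaller height, and give the other vertices no children. Every $v\in\U$ has fewer than $2\eta d$ neighbors of height at least $h(v)$, and $O(1)$ atypical neighbors. This proves (ii).
\end{proof}

For this forest we may take $m=4\eta d$. Assigning each common forest edge to the parent, and each common edge between $\U$ and $\R$ to its endpoint in $\U$, gives $\Lambda(q)\ge2\sum_vq_v(c_v-4\eta d)$. So for any prices satisfying \eqref{eq:price}, inequality \eqref{eq:upper} becomes
\begin{equation}\label{eq:master}
\Phi(D)\le\sum_{v\in\U}(1-D_{vv})\bigl(\price(v)-2c_v+O(\eta d)\bigr).
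\end{equation}

To reach $\lambda s^2>1$ we must also price the atypical vertices. For fixed seeds put $\mu_w=(1-\delta+w\delta)\mu$. Then $\mu\le\mu_w$ and $\Theta\le2\mu_w$.

\begin{lemma}\label{lem:tails}
Consider the logarithmic regime with $\lambda s^2>1$. There is $\tau_0>0$ such that whp every vertex $v$ has $c_v\ge\tau_0\mu$ and satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $s>s_*$, then $\max\{x_v,y_v\}\le3.9\mu+2c_v$ and $x_v+y_v\le7.8\mu+0.8c_v$.
\item For fixed seeds of density $\delta>\delta_w$, we have $\max\{x^\U_v,y^\U_v\}\le3.9\mu_w+c_v$ and $x^\U_v+y^\U_v\le7.8\mu_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\mu=\lambda s^2\log n$. The Chernoff bound
\[
\mathbb P(c_v\le\tau_0\mu)\le\exp\bigl(-(1-\tau_0+\tau_0\log\tau_0+o(1))\mu\bigr)
\]
is $o(1/n)$ for small $\tau_0$.

Let $Y$ be one of the counts of non-common edges in the statement, or one of the two sums. Each pair contributes to at most one of $Y$ and $c_v$, and different pairs are independent. Since $e^{0.6}-1<0.823$, Markov's inequality for $e^{0.6(Y-uc_v)}$ gives, for $u\ge0$,
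\[
\log\mathbb P(Y\ge t+uc_v)\le0.823\,\mathbb EY-0.6t-(1-e^{-0.6u})\,\mathbb Ec_v .
\]
Here $\mathbb Ec_v=(1-o(1))\mu$. In (i), $x_v$ and $y_v$ have mean at most $\mu(1-s)/s<(1+\sqrt2)\mu$. In (ii), $x_v^\U$ and $y_v^\U$ have mean at most $\Delta<2\mu_w$. For large $n$ we obtain the following bounds.
\[
\begin{array}{c|c|c|c}
\mathbb EY\text{ at most}&t&u&\log\mathbb P\text{ at most}\\\hline
2.415\mu&3.9\mu&2&-1.05\mu\\
4.83\mu&7.8\mu&0.8&-1.08\mu\\
2\mu_w&3.9\mu_w&1&-1.14\mu\\
4\mu_w&7.8\mu_w&0&-1.38\mu
\end{array}
\]
Each probability is $o(1/n)$, and a union bound finishes the proof.
\end{proof}

\begin{theorem}\label{th:up}
Let $s>s_*$ and fix $w\ge1$. Consider the logarithmic regime with $\lambda s^2>1$, or the polynomial regime. There is $\eps>0$ such that whp $\LP_w(\U)$ is tight simultaneously for all $\U$ with $|\U|\le\eps n$.
\end{theorem}

\begin{proof}
Put $\rho=(1-s)/s<1+\sqrt2$ and $\vartheta=(3-\sqrt2)/2\in(0.75,0.8)$. Then $\rho/2+\vartheta<2$ and $(1-\vartheta)\rho+1/2<1$, since both become equalities at $\rho=1+\sqrt2$. Choose $\tau\in(0,0.01]$ with
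\begin{equation}\label{eq:margin}
\rho/2+\vartheta<2(1-\tau),\qquad(1-\vartheta)\rho+1/2<1-\tau,
\end{equation}
and put $\mu'=(1-\tau)\mu$.

Take the forest of Lemma~\ref{lem:forest}. For $k\in K$ and $l\in L$, let $\omega_{kl}=\vartheta$ if only $l$ is a common child, $\omega_{kl}=1-\vartheta$ if only $k$ is, and $\omega_{kl}=1/2$ otherwise. Then
\[
G_{ij}\le
\begin{cases}
y_j/2+\vartheta c_j,& i\text{ an $A$-only child},\\
(1-\vartheta)y_j+c_j/2,& i\text{ a common child}.
\end{cases}
\]
The symmetric bounds hold for $F$. Split $2\mu'$ at every child. For typical $j$ and small $\eta$, \eqref{eq:margin} shows that we may take $P'_j=Q'_j=0$. For atypical $j$ take
\[
P'_j=\max\{0.2c_j,\ y_j/2+0.8c_j-2\mu'\},
\]
and define $Q'_j$ with $x_j$ in place of $y_j$. The second term handles the case where $i$ is $A$-only. The average of the two terms is $y_j/4+c_j/2-\mu'$, which handles the case where $i$ is common. So \eqref{eq:price} holds.

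A typical vertex has $\price(v)\le2\mu'\le2c_v-2\tau\mu+2\eta d$. Atypical vertices occur only in the logarithmic regime, and are never children. For them, Lemma~\ref{lem:tails} and $\mu'\ge0.99\mu$ give
\begin{align*}
\price(v)&=\max\Bigl\{0.4c_v,\ \frac{\max\{x_v,y_v\}}2+c_v-2\mu',\ \frac{x_v+y_v}2+1.6c_v-4\mu'\Bigr\}\\
&\le2c_v-\min\{1.6\tau_0,\,0.03\}\,\mu .
\end{align*}
The constants $\tau$ and $\tau_0$ do not depend on $\eta$. For small $\eta$, every coefficient in \eqref{eq:master} is therefore negative. So $\Phi(D)<0$ unless $D=I$. None of the events used depends on $\U$.
\end{proof}

\begin{theorem}\label{th:uppoly}
Consider the polynomial regime. Let $\alpha\in(0,1)$ and $r\ge0$ satisfy $1-\alpha<(r+1)\xi$. If $s>s_r$, then whp $\LP_1(\U)$ is tight simultaneously for all $\U$ with $|\U|\le n^{1-\alpha}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:up} we may assume $s\le s_*$, so that $\gamma:=2-s>1.7$. The forest of Lemma~\ref{lem:forest} has heights at most $r$. Use the standard prices and weights of Definition~\ref{def:standard}.

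The computation in \eqref{eq:standard} is valid for the real numbers $g=(1-s)d$ and $z=sd$. The actual numbers of children exceed these by at most $\eta d$, and the weights lie in $[0,1]$. Hence
\[
G_{ij}\le d(P_i+P'_j)+2\eta d,\qquad F_{ij}\le d(Q_j+Q'_i)+2\eta d .
\]
Multiply the prices by $d$ and add $2\eta d$ to $P'$ and $Q'$. Then \eqref{eq:price} holds, and $\price(v)\le(\beta_r+4\eta)d$. Every coefficient in \eqref{eq:master} is at most $(\beta_r(2-s)-2s+O(\eta))d$, which is negative for small $\eta$.
\end{proof}

For fixed seeds, $\U$ is too large to resemble a forest. We use the weight $1/2$ on most pairs and modify it only next to atypical vertices.

\begin{theorem}\label{th:upfixed}
Consider the logarithmic regime with $\lambda s^2>1$, and fix $w\ge1$. For fixed seeds of density $\delta>\delta_w$, whp $\LP_w(\U)$ is tight.
\end{theorem}

\begin{proof}
Choose $\tau\in(0,0.01]$ with $\Delta<(1-\tau)\Theta$. Let $X$ be the set of atypical vertices in $\U$. Let $\U_A$ consist of the vertices of $\U\setminus X$ that have exactly one neighbor in $X$ and are joined to it by an $A$-only edge. Define $\U_B$ likewise, and let $\U_\circ=\U\setminus(X\cup\U_A\cup\U_B)$. Take
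\[
K_i=N_A(i)\cap(\U_\circ\cup\U_A),\qquad L_i=N_B(i)\cap(\U_\circ\cup\U_B).
\]
If $k\in\U_B$ is joined to $i$ in $A$, then the neighbor of $k$ in $X$ is not $i$. The same holds with $A$ and $B$ exchanged. So Lemma~\ref{lem:graph}(ii) allows $m=O(1)$.

On $K\times L$, let $\omega=1$ for pairs in $\U_A\times\U_\circ$, let $\omega=0$ for pairs in $\U_\circ\times\U_B$, and let $\omega=1/2$ otherwise. For $j\in X$, all but $O(1)$ of its $B$-only neighbors in $\U$ lie in $\U_B$, again by Lemma~\ref{lem:graph}(ii). Hence $G_{ij}$ has the following upper bounds.
\[
\begin{array}{c|c|c}
&j\notin X&j\in X\\\hline
i\in\U_\circ&\Delta/2+\eta d&c_j/2+O(1)\\
i\in\U_A&\Delta+2\eta d&y_j^\U/2+c_j+O(1)
\end{array}
\]
Set $P_i=(1-\tau)\Theta/2$ on $\U_\circ$, $P_i=2(1-\tau)\mu_w$ on $\U_A$, and $P_i=0$ elsewhere. Set $P'_j=0$ outside $X$, and
\[
P'_j=\max\{c_j/2,\ y_j^\U/2+c_j-1.98\mu_w\}+O(1)\qquad(j\in X).
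\]
Define $Q$ and $Q'$ symmetrically. Since $\Theta\le2\mu_w$, condition \eqref{eq:price} holds for small $\eta$. For $v\in X$, Lemma~\ref{lem:tails} gives
\begin{align*}
\price(v)&\le\max\Bigl\{c_v,\ \frac{\max\{x^\U_v,y^\U_v\}+3c_v}2-1.98\mu_w,\\
&\hspace{5em}\frac{x^\U_v+y^\U_v}2+2c_v-3.96\mu_w\Bigr\}+O(1)\\
&\le2c_v-\tau_1\mu+O(1),
\end{align*}
where $\tau_1=\min\{\tau_0,0.03\}$.

To bound the loss, order the classes as $X$, $\U_A\cup\U_B$, $\U_\circ$, $\R$. For a common edge between different classes, bound the maximum in $\Lambda$ below by the value at the endpoint in the earlier class. Within a class, use the average. A typical vertex has $O(1)$ neighbors in the first two classes, and a vertex of $X$ has $O(1)$ neighbors in $X$. The resulting coefficient of $q_v$ compares with the price as follows.
\[
\begin{array}{c|c|c}
\text{class of }v&\text{coefficient at least}&\price(v)\text{ at most}\\\hline
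X&2c_v-O(1)&2c_v-\tau_1\mu+O(1)\\
\U_A\cup\U_B&2\mu_w-O(\eta d)&2(1-\tau)\mu_w\\
\U_\circ&\Theta-O(\eta d)&(1-\tau)\Theta
\end{array}
\]
For small $\eta$, Lemma~\ref{lem:price} and \eqref{eq:upper} give $\Phi(D)<0$ unless $D=I$.
\end{proof}

\section{Discussion}

A large number of seeds does not by itself make the linear program reliable. For $s<1-1/\sqrt2$, the edges inside one unrevealed neighborhood can outweigh correct evidence from the seeds. This is a limitation of the relaxation: when $\lambda s^2>1$, the true matching is still the best permutation~\cite{RS}. For $s>1-1/\sqrt2$ and $\lambda s^2>1$, the program completes any correct partial matching that covers $(1-\eps)n$ vertices, however that matching was obtained.

Some questions remain. We have not treated the boundary cases $s=s_*$, $s=s_r$, $\delta=\delta_w$ and $\lambda s^2=1$, or integer values of $(1-\alpha)/\xi$. We do not know the largest $\eps$ in Theorem~\ref{th:up}; for $w=1$ and logarithmic degrees, Theorem~\ref{th:lowfixed} shows that it is at most $2s/(1+s)$. Finally, for fixed seeds with $\delta<\delta_w$ the optimum is far from the true matching, but our argument does not decide whether projecting it can still succeed.

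\end{document}
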